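# A SHORT CONVERGENCE PROOF FOR THE ALTERNATED INERTIAL RELAXED CQ ALGORITHM FOR THE MULTIPLE-SETS SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li introduced a relaxed CQ algorithm with Armijo line search and alternated inertia for the multiple-sets split feasibility problem in real Hilbert spaces. Their theorem states that it converges weakly when the problem is consistent and the convex constraint functions have subdifferentials bounded on bounded sets. We give a short, self-contained proof under the same assumptions and for the same range of parameters. The extrapolated points are shown to be Fejér monotone at every step, so that one inequality replaces the separate analyses of the even and odd iterates.

**Keywords.** Alternated inertia; CQ algorithm; Fejér monotonicity; Multiple-sets split feasibility problem; Over-relaxation.

## 1. Introduction

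This note concerns the Multiple-Sets Split Feasibility Problem (MSSFP) of Censor et al. [1]:

$$\text{find } x^*\in\bigcap_{i=1}^t C_i \quad\text{with}\quad Ax^*\in\bigcap_{j=1}^r Q_j. \tag{1.1}$$

Here $A:\mathscr H_1\to\mathscr H_2$ is a bounded linear operator between real Hilbert spaces, and the sets $C_i\subset\mathscr H_1$ and $Q_j\subset\mathscr H_2$ are nonempty, closed and convex.

For $t=r=1$, Byrne [2] proposed the CQ algorithm, and Yang [3] made its projections explicit by replacing the sets with half-spaces. Qu and Xiu [4] avoided the computation of $\|A\|$ by combining an Armijo line search with a step of Korpelevich's extragradient type [5]. Gibali et al. [6] carried that method over to Hilbert spaces, and Chen et al. [7] treated several sets.

Alternated inertia, due to Mu and Peng [8], applies an extrapolation only at every other iteration. Shehu and Gibali [9] added it to the line-search method for $t=r=1$. In 2022, Zhang and Li [10] extended their algorithm to (1.1) and obtained the weak convergence theorem restated below as Theorem 3.1.

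The proof in [10], which is the only earlier proof of this theorem known to us, works with the even iterates. It combines an estimate for an odd step, an estimate for an even step and an extrapolation identity to compare $x^{2k+2}$ with $x^{2k}$. It then studies the cluster points of $\{x^{2k}\}$ and finally recovers the odd iterates.

We follow instead the extrapolated points $\omega^k$. For both parities of $k$, they satisfy

$$\omega^{k+1}=x^{k+1}+\tau_k(x^{k+1}-\omega^k) \tag{1.2}$$

with $\tau_k$ either zero or an inertial parameter. This recursion has no memory term, and one computation shows that $\{\omega^k\}$ is Fejér monotone. The two-step estimate and the separate argument for the odd iterates are then unnecessary. Since all indices are controlled at once, the cyclic choice of the sets $C_i$ is also easy to handle. The argument in [10] is incomplete at that point (see Remark 3.1).

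The ideas that we combine are known. The equivalence of alternated inertia and alternated relaxation was pointed out by Iutzeler and Hendrickx [11, Section 3.3]. Their convergence result concerns one fixed averaged operator on $\mathbf R^N$ and does not cover the present algorithm, whose half-spaces and step sizes change with $k$. The computation in Lemma 3.2 merges the extragradient estimate of [4, 5] with the usual estimate for relaxations of strongly quasi-nonexpansive operators [12, Chapter 2]. Shifting indices along a cyclic control is a standard device; see [13]. Our contribution is the resulting proof, which invokes no convergence result or lemma from these works.

Section 2 collects the elementary facts that we need. Section 3 states the algorithm and proves the theorem, and Section 4 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $I$ for the identity. Let $D$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let $P_D$ be the metric projection onto $D$. Then

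$$\langle u-P_Du,\;P_Du-z\rangle\ge0\qquad(u\in\mathscr H,\ z\in D). \tag{2.1}$$

Moreover, $P_D$ and $I-P_D$ are nonexpansive, and $I-P_D$ is the gradient of $\frac12\|(I-P_D)(\cdot)\|^2$. These textbook facts can be found in [14].

A sequence $\{u^k\}$ is *Fejér monotone* with respect to a set $S$ if $\|u^k-z\|$ is nonincreasing in $k$ for each $z\in S$. The next lemma goes back to Opial [15], and we include its usual proof.

**Lemma 2.1.** *If $\{u^k\}\subset\mathscr H$ is Fejér monotone with respect to a nonempty set $S$ containing all its weak cluster points, then $\{u^k\}$ converges weakly to a point of $S$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $p,p'$ coincide. Both lie in $S$, and hence

$$2\langle u^k,p-p'\rangle=\|u^k-p'\|^2-\|u^k-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Taking the limit along the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. □

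## 3. Algorithm and its Convergence

Let $C_i=\{x: c_i(x)\le0\}$ and $Q_j=\{y: q_j(y)\le0\}$, and let $S$ be the solution set of (1.1). The assumptions are those of [10].

**(A1)** $S\neq\emptyset$.

**(A2)** All $c_i:\mathscr H_1\to\mathbf R$ and $q_j:\mathscr H_2\to\mathbf R$ are convex and weakly lower semicontinuous.

**(A3)** Each $c_i$ and $q_j$ has a subgradient at every point, and $\partial c_i$ and $\partial q_j$ are bounded on bounded sets.

Given an iterate $x^k$, choose $\xi_i^k\in\partial c_i(x^k)$ and $\eta_j^k\in\partial q_j(Ax^k)$, and put

$$C_i^k=\{x: c_i(x^k)+\langle\xi_i^k,x-x^k\rangle\le0\},\qquad Q_j^k=\{y: q_j(Ax^k)+\langle\eta_j^k,y-Ax^k\rangle\le0\}.$$

The subgradient inequality gives $C_i\subset C_i^k$ and $Q_j\subset Q_j^k$. For fixed weights $\beta_j>0$, let

$$f_k(x)=\frac12\sum_{j=1}^r\beta_j\|(I-P_{Q_j^k})Ax\|^2,\qquad\text{so that}\qquad \nabla f_k(x)=\sum_{j=1}^r\beta_jA^*(I-P_{Q_j^k})Ax.$$

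Finally, $[k]\in\{1,\dots,t\}$ denotes the residue of $k$ modulo $t$.

**Algorithm 3.1** ([10]). Fix $\gamma>0$, $l,\mu\in(0,1)$ and parameters

$$0\le\theta_k\le\theta<\frac{1-\mu}{1+\mu}.$$

Starting from an arbitrary $x^2\in\mathscr H_1$, compute for $k\ge2$

$$\omega^k=\begin{cases}x^k,&k\text{ even},\\ x^k+\theta_k(x^k-x^{k-1}),&k\text{ odd},\end{cases}$$

$$\bar x^k=P_{C^k_{[k]}}\big(\omega^k-\alpha_k\nabla f_k(\omega^k)\big),\qquad x^{k+1}=P_{C^k_{[k]}}\big(\omega^k-\alpha_k\nabla f_k(\bar x^k)\big).$$

Here $\alpha_k$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which the corresponding $\bar x^k$ satisfies

$$\alpha_k\|\nabla f_k(\omega^k)-\nabla f_k(\bar x^k)\|\le\mu\|\omega^k-\bar x^k\|. \tag{3.1}$$

The initial point $x^1$ of [10] plays no role from $k=2$ on, so starting there loses no generality.

**Lemma 3.1.** *The line search terminates, and there is $\underline\alpha>0$ such that $\alpha_k\ge\underline\alpha$ for all $k$.*

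*Proof.* Every $\nabla f_k$ is Lipschitz with constant $L=1+\|A\|^2\sum_j\beta_j$, so every trial step at most $\mu/L$ satisfies (3.1). Thus the search stops, and either $\alpha_k=\gamma$ or the rejected step $\alpha_k/l$ exceeds $\mu/L$. Take $\underline\alpha=\min\{\gamma,l\mu/L\}$. □

Set $\delta_k=\|\omega^k-\bar x^k\|$ and $\sigma=1-\mu^2-\theta(1+\mu)^2$. The upper bound on $\theta$ says exactly that $\sigma>0$.

**Lemma 3.2.** *Assume (A1)–(A3). For every $k\ge2$, identity (1.2) holds with some $\tau_k\in[0,\theta]$, and for every $z\in S$,*

$$\|x^{k+1}-\omega^k\|\le(1+\mu)\delta_k, \tag{3.2}$$

$$\|\omega^k-z\|^2-\|\omega^{k+1}-z\|^2\ge\sigma\delta_k^2+4\underline\alpha f_k(\bar x^k). \tag{3.3}$$

*Proof.* If $k$ is even, then $x^k=\omega^k$ and (1.2) holds with $\tau_k=\theta_{k+1}$. If $k$ is odd, it holds with $\tau_k=0$.

Write $w=\omega^k$, $y=\bar x^k$, $x=x^{k+1}$, $D=C^k_{[k]}$, $g=\alpha_k\nabla f_k(y)$ and $e=\alpha_k\nabla f_k(w)-g$. Then

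$$x=P_D(w-g),\qquad y=P_D(w-g-e),\qquad\|e\|\le\mu\delta_k.$$

Nonexpansiveness gives $\|x-y\|\le\mu\delta_k$, and (3.2) follows.

Since $z,x\in D$, inequality (2.1) yields $\langle w-g-x,x-z\rangle\ge0$ and $\langle w-g-e-y,y-x\rangle\ge0$. We add these, and then use (2.1) for $Az\in Q_j^k$:

$$\begin{aligned}
\langle w-x,x-z\rangle+\langle w-y-e,y-x\rangle&\ge\langle g,y-z\rangle\\
&=\alpha_k\sum_{j=1}^r\beta_j\langle(I-P_{Q_j^k})Ay,\,Ay-Az\rangle\ge2\underline\alpha f_k(y).
\end{aligned} \tag{3.4}$$

By (1.2), $w-z=(x-z)+(w-x)$ and $\omega^{k+1}-z=(x-z)-\tau_k(w-x)$. Expanding the squares and applying (3.4) and (3.2), we get

$$\begin{aligned}
\frac{\|w-z\|^2-\|\omega^{k+1}-z\|^2}{1+\tau_k}
&=2\langle w-x,x-z\rangle+(1-\tau_k)\|w-x\|^2\\
&\ge4\underline\alpha f_k(y)-2\langle w-y-e,y-x\rangle+(1-\tau_k)\|w-x\|^2\\
&=4\underline\alpha f_k(y)+\|w-y\|^2-\|e\|^2+\|y-x+e\|^2-\tau_k\|w-x\|^2\\
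&\ge4\underline\alpha f_k(y)+\sigma\delta_k^2.
\end{aligned}$$

The last expression is nonnegative and $1+\tau_k\ge1$, so (3.3) follows. □

**Theorem 3.1** ([10, Theorem 3.1]). *Under (A1)–(A3), every sequence $\{x^k\}$ generated by Algorithm 3.1 converges weakly to a point of $S$.*

*Proof.* By (3.3), $\{\omega^k\}$ is Fejér monotone with respect to $S$, hence bounded. Summing (3.3) shows that $\delta_k\to0$ and $f_k(\bar x^k)\to0$. Then $x^{k+1}-\omega^k\to0$ by (3.2), and $\omega^{k+1}-x^{k+1}\to0$ by (1.2). Consequently, in norm,

$$x^k-\omega^k\to0,\qquad x^k-\bar x^k\to0,\qquad x^{k+1}-x^k\to0. \tag{3.5}$$

In particular $\{x^k\}$ is bounded, and (A3) provides a common bound $M$ for all $\|\xi_i^k\|$ and $\|\eta_j^k\|$. The inclusions $\bar x^k\in C^k_{[k]}$ and $P_{Q_j^k}A\bar x^k\in Q_j^k$ give

$$\begin{aligned}
c_{[k]}(x^k)&\le M\|x^k-\bar x^k\|,\\
q_j(Ax^k)&\le M\|Ax^k-P_{Q_j^k}A\bar x^k\|\le M\Big(\|A\|\,\|x^k-\bar x^k\|+\sqrt{2f_k(\bar x^k)/\beta_j}\Big),
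\end{aligned} \tag{3.6}$$

and both upper bounds tend to zero.

Suppose that $\omega^{k_n}\rightharpoonup p$. By (3.5), $x^{k_n}\rightharpoonup p$, and so $Ax^{k_n}\rightharpoonup Ap$. Hence (A2) and (3.6) give $q_j(Ap)\le0$ for each $j$.

Now fix $i$, and choose $s_n\in\{k_n,\dots,k_n+t-1\}$ with $[s_n]=i$. The difference $x^{s_n}-x^{k_n}$ is a sum of fewer than $t$ consecutive increments, so (3.5) implies $x^{s_n}\rightharpoonup p$. By (A2) and (3.6),

$$c_i(p)\le\liminf_{n\to\infty}c_{[s_n]}(x^{s_n})\le0.$$

Thus $p\in S$. Lemma 2.1 shows that $\{\omega^k\}$ converges weakly to a point of $S$, and by (3.5) $\{x^k\}$ has the same weak limit. □

**Remark 3.1.** The proof above also repairs two steps in [10].

(i) To obtain (3.15) of [10], a weakly convergent subsequence $\{x^{2k_n}\}$ is thinned so that the active set is a prescribed $C_i$. This is not always possible: for $t=2$, the set $C_1$ is never active at an even index. Shifting $k_n$ to $s_n$ avoids the problem. The shift requires $x^{k+1}-x^k\to0$ along all indices, which is part of (3.5).

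(ii) The bound $\alpha_k\ge\mu l/L$ in [10, Lemma 3.1], where $L=\|A\|^2\sum_j\beta_j$, fails if $\gamma<\mu l/L$. This is the reason for the minimum in our definition of $\underline\alpha$.

**Remark 3.2.** Parity was used only to verify (1.2). That identity also holds if $\omega^k=x^k+\theta_k(x^k-x^{k-1})$ for all $k$, with arbitrary $x^1,x^2$, provided that $\theta_k\in[0,\theta]$ and $\theta_k\theta_{k+1}=0$. Indeed, for each $k$ either $\theta_{k+1}=0$ or $\omega^k=x^k$. Likewise, cyclicity was used only to choose $s_n$. Under the same assumptions (A1)–(A3) and the same bound on $\theta$, Theorem 3.1 therefore holds for any schedule without two consecutive inertial steps, and for any control in which every index $i$ occurs in every window of some fixed length.

## 4. Conclusion

In terms of its extrapolated points, Algorithm 3.1 is an over-relaxed extragradient iteration, and the condition $\theta<(1-\mu)/(1+\mu)$ makes each step Fejér monotone. Under (A1)–(A3), the theorem of Zhang and Li then follows from the single estimate (3.3) and a standard argument on weak cluster points. The algorithm itself is unchanged, and we refer to [10] for numerical experiments.

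## References

[1] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, Inverse Probl. 21 (2005), 2071-2084.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441-453.

[3] Q.Z. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Probl. 20 (2004), 1261-1266.

[4] B. Qu, N.H. Xiu, A note on the CQ algorithm for the split feasibility problem, Inverse Probl. 21 (2005), 1655-1665.

[5] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. Mat. Metody 12 (1976), 747-756.

[6] A. Gibali, L.W. Liu, Y.C. Tang, Note on the modified relaxation CQ algorithm for the split feasibility problem, Optim. Lett. 12 (2018), 817-830.

[7] Y. Chen, Y.S. Guo, Y.R. Yu, R.D. Chen, Self-adaptive and relaxed self-adaptive projection methods for solving the multiple-set split feasibility problem, Abstr. Appl. Anal. 2012 (2012), 958040.

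[8] Z.G. Mu, Y. Peng, A note on the inertial proximal point method, Stat. Optim. Inf. Comput. 3 (2015), 241-248.

[9] Y. Shehu, A. Gibali, New inertial relaxed method for solving split feasibilities, Optim. Lett. 15 (2021), 2109-2126.

[10] Y. Zhang, Y. Li, A relaxed CQ algorithm involving the alternated inertial technique for the multiple-sets split feasibility problem, J. Nonlinear Var. Anal. 6 (2022), 317-332.

[11] F. Iutzeler, J.M. Hendrickx, A generic online acceleration scheme for optimization algorithms via relaxation and inertia, Optim. Methods Softw. 34 (2019), 383-405. Section numbers refer to arXiv:1603.05398.

[12] A. Cegielski, Iterative Methods for Fixed Point Problems in Hilbert Spaces, Lecture Notes in Math. 2057, Springer, 2012.

[13] H.H. Bauschke, J.M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996), 367-426.

[14] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

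[15] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591-597.
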